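# BERRY'S BANDIT OVER LONG HORIZONS: AN INDEX RULE FOR PRIORS WITH A SEPARATED TOP ATOM, AND AN OPTIMAL ARM THAT NEVER SETTLES

Claude

*Autonomous unpublished manuscript*

Bernoulli arms with independent priors are pulled $n$ times in all, so as to maximize the expected number of successes. Suppose that the largest success probability allowed by the priors is an atom of at least one of them, and that each prior having this atom puts little mass just below it. Finitely supported priors always qualify. We define an index of a single arm and prove that, for large $n$, every optimal strategy starts with an arm of smallest index. It follows that Berry's conjecture in favor of the less-known arm holds for all sufficiently large $n$ whenever the prior of that arm has such a top atom.

When indices tie, the optimal arm need not settle. For an explicit three-point prior, the less-known arm is optimal exactly when $n=4,7,10,\dots$. We also show, for every $n\ge4$, that further information about a beta arm can make it optimal although its mean is unchanged. Berry's conjecture for all $n$ is not decided here.

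*Key words and phrases.* Bernoulli bandit, finite horizon, index rule, Berry's conjecture, amount of information.

**1. Introduction.** There are $k\ge2$ arms. Their success probabilities $\theta_1,\dots,\theta_k$ are independent, with priors $P_1,\dots,P_k$. Let $V_n$ be the largest expected number of successes in $n$ pulls, and $V_n^i$ the largest when arm $i$ is pulled first. For a prior $P$ write $m(P)$ for its mean, and $\sigma P$, $\varphi P$ for the posteriors after a success and after a failure.

When $k=2$ we call the arms right and left, denote their priors by $R$ and $L$, and put $\Delta_n(R,L)=V_n^1-V_n^2$. Berry [2] studied the priors

$$dR\propto\theta^{r_0}(1-\theta)^{r_0'}\,d\mu,\qquad dL\propto\theta^{l_0}(1-\theta)^{l_0'}\,d\mu, \tag{1}$$

where $\mu$ is a measure on $[0,1]$. The sums $r_0+r_0'$ and $l_0+l_0'$ measure how much is known about the two arms. He proposed the following.

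CONJECTURE B. If $r_0+r_0'\le l_0+l_0'$ and $m(R)\ge m(L)$, then $\Delta_n(R,L)\ge0$ for every $n$.

Joshi [9] derived this from a wider statement, his Corollary 3.1. That statement is false. For $L$ uniform and $R=\sigma\varphi L$ it asserts $\Delta_n\ge0$, whereas $\Delta_2=1/20-1/12$. Yu [13] lists the conjecture as unresolved even for beta priors. Its analogue for geometric discounting is true, by Gittins and Wang [7] for beta priors and by Yu [14] for general ones. Related comparisons of posterior laws are in [1].

The discounted results rest on the index theorem of Gittins and Jones [6], which fails for a finite horizon [3]. Apart from cases such as the two-point priors of Feldman [5] and Rodman [11], finite-horizon strategies are found by computation [8]. Kelly [10] identified the limit of the Gittins rule as the discount factor tends to one, for priors whose support accumulates at 1.

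We prove three results.

1. An index theorem holds at long finite horizons, for any number of arms, when the top of the support is a separated atom (Theorem 3.1). It gives Conjecture B for $n\ge n_0(R,L)$ in a class that includes every finitely supported $\mu$ (Corollary 3.1).
2. Conjecture B would follow if a less-known arm, once optimal, stayed optimal at longer horizons. This principle is false, and the optimal arm can change infinitely often (Theorem 4.1). Such behavior is known for general Markov decision processes [4]; here it occurs within the family (1).
3. The case of equal means would follow if information that preserves an arm's mean never worked in that arm's favor. This principle is false even for beta priors, at every horizon $n\ge4$ (Theorem 5.1).

We use two facts from Berry [2, (3.7), (4.16)]. Put $\Delta^+=\max(\Delta,0)$ and $\Delta^-=\min(\Delta,0)$. Then $\Delta_1=m(R)-m(L)$ and

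$$\begin{aligned}\Delta_n(R,L)={}&m(R)\Delta^+_{n-1}(\sigma R,L)+(1-m(R))\Delta^+_{n-1}(\varphi R,L)\\&+m(L)\Delta^-_{n-1}(R,\sigma L)+(1-m(L))\Delta^-_{n-1}(R,\varphi L),\end{aligned}\tag{2}$$

$$\Delta_n(\sigma R,L)\ge\Delta_n(R,L),\qquad \Delta_n(R,\varphi L)\ge\Delta_n(R,L). \tag{3}$$

Also $V_{n-1}\le V_n^i\le V_{n-1}+1$, so $|\Delta_n|\le1$.

Strategies may be taken deterministic, and the outcomes of each arm may be thought of as drawn in advance. A strategy that pulls arm $i$ a total of $N_i$ times earns $E\sum_i\theta_iN_i$.

**2. The index of an arm.** Fix $b\in(0,1]$. All priors in this section satisfy the following condition, which their posteriors inherit.

ASSUMPTION 2.1. $P$ is concentrated on $[0,b]$. If $P\{b\}>0$, then $\int_{[0,b)}(b-\theta)^{-s}\,dP<\infty$ for some $s>1$.

In the latter case we call $b$ a *separated top atom* of $P$. An isolated largest point of the support is an example.

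Let $P^l$ be the posterior after $l$ observations, and let $\Pr_\theta$, $E_\theta$ refer to a fixed $\theta$. For a stopping time $\tau$ with values in $\{1,2,\dots,\infty\}$ put

$$c_P(\tau)=E[(b-\theta)\tau],\qquad d_P(\tau)=\Pr(\theta=b,\ \tau=\infty),$$

where $0\cdot\infty=0$. The *index* is the least expected loss per top arm retained:

$$\chi(P)=\inf_{\tau:\,d_P(\tau)>0}\frac{c_P(\tau)}{d_P(\tau)}=\inf_{\tau:\,d_P(\tau)>0}\frac{\int(b-\theta)\,E_\theta\tau\,dP(\theta)}{P\{b\}\Pr_b(\tau=\infty)}. \tag{4}$$

It is infinite if $P\{b\}=0$. Since $c_P(\tau)\ge b-m(P)$, we have

$$c_P(\tau)-x\,d_P(\tau)\ge\Big(1-\frac{x}{\chi(P)}\Big)(b-m(P))>0\qquad\text{for }0\le x<\chi(P). \tag{5}$$

Put $\xi=\sup_{l\ge0}\chi(P^l)$.

LEMMA 2.1. *If $P\{b\}>0$, then $\chi(P)<\infty$. Under $\Pr_b$, $\chi(P^l)\to0$ almost surely, and $\Pr_b(\xi>x)=O(1/x)$.*

PROOF. Let $\alpha=s/(1+s)>1/2$. Let $\tau$ be the first $l$ at which there are fewer than $bl-Al^\alpha$ successes. By Hoeffding's inequality,

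$$\Pr{}_b(\tau<\infty)\le\sum_{l\ge1}\exp(-2A^2l^{2\alpha-1})<1$$

for large $A$. If $\theta=b-\delta$ and $l\ge(2A/\delta)^{1+s}$, the same inequality gives $\Pr_\theta(\tau>l)\le e^{-l\delta^2/2}$. Hence $\delta E_\theta\tau=O(\delta^{-s})$, and for a constant $C$,

$$\chi(P^l)\le CZ_l,\qquad Z_l=\frac1{P^l\{b\}}\int_{[0,b)}(b-\theta)^{-s}\,dP^l .$$

Up to a constant factor, $Z_l$ is the likelihood ratio, on $l$ observations, of a mixture of the laws $\Pr_\theta$ with $\theta<b$ to the law $\Pr_b$. Under $\Pr_b$ it is therefore a nonnegative supermartingale. Its limit is zero because the two laws are mutually singular. The maximal inequality gives the last assertion. ∎

LEMMA 2.2. *Let $\chi(P)<\infty$ and $\tau_P=\inf\{l:\chi(P^l)>\chi(P)\}$. Then $d_P(\tau_P)>0$, and $\tau_P$ attains the infimum in (4).*

PROOF. This is clear if $P\{b\}=1$. Otherwise put $x=\chi(P)$. Consider the stopping problem in which, at a posterior $Q$, one more observation costs $b-m(Q)$ and stopping costs $xQ\{b\}$. A rule $\tau\ge1$ started at $Q$ has expected cost

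$$xQ\{b\}+c_Q(\tau)-x\,d_Q(\tau).$$

By (5), stopping attains the minimum in the optimality equation if $\chi(Q)>x$. By (4), continuing attains it if $\chi(Q)\le x$.

Iterate that equation along $\tau_P$ and discard the nonnegative remainder. This shows that $\tau_P$ costs no more than the minimal cost, which is at most $xP\{b\}$. Thus $0<c_P(\tau_P)\le x\,d_P(\tau_P)$. ∎

Call $l$ a *record time* if $l=0$, or if $\chi(P^l)>\chi(P^r)$ for all $r<l$. The next lemma is an undiscounted form of Weber's argument by prevailing charges [12].

LEMMA 2.3. *For every stopping time $N$ with values in $\{0,1,\dots,\infty\}$,*

$$E[(b-\theta)N]\ge E[\xi;\ \theta=b,\ N=\infty]. \tag{6}$$

*Equality holds if $N$ is always a record time or infinite, and $\chi(P^l)<\infty$ for all $l<N$.*

PROOF. Let $\rho_0,\rho_1,\dots$ be the successive record times, with the value $\infty$ when there are no more. On $\{\rho_j<N\}$, condition on the first $\rho_j$ observations and apply (4) to $\tau=\min(N,\rho_{j+1})-\rho_j$. The conditional expectation of $(b-\theta)\tau$ is at least $\chi(P^{\rho_j})$ times the conditional probability of $\{\theta=b,\ N=\rho_{j+1}=\infty\}$. On that event $\xi=\chi(P^{\rho_j})$.

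By Lemma 2.1 there are finitely many records when $\theta=b$, so summation over $j$ gives (6). Under the additional conditions, every term is an equality by Lemma 2.2. ∎

THEOREM 2.1. *Let $b$ be a separated top atom of $R$. Let $dL=g\,dR$, where $g(\theta)\propto\theta^p(1-\theta)^q$ and $p,q>0$. If $m(R)\ge m(L)$ and $R\ne L$, then $\chi(R)<\chi(L)$.*

PROOF. If $b=1$, then $L\{b\}=0$ and $\chi(L)=\infty$. Let $b<1$.

We first show that $g(b)<1$. Otherwise, since $g$ is unimodal, the part of $[0,b]$ where $g\ge1$ is an interval $[y,b]$. Then

$$m(L)-m(R)=\int(\theta-y)(g-1)\,dR\ge0,$$

with equality only if $L=R$. This contradicts the hypotheses.

Put $h=g/g(b)-1$. As $R\neq L$, we have $m(R)<b$, so

$$\int(b-\theta)h\,dR=\frac{b-m(L)}{g(b)}-(b-m(R))>0. \tag{7}$$

The part of $[0,b]$ where $h\ge0$ is an interval $[z,b]$, and (7) shows that $R[z,b)>0$.

Changing an observed failure into a success multiplies $dL^l/L^l\{b\}$ by $\theta(1-b)/(b(1-\theta))\le1$. By (4) this cannot raise the index. Hence $t(\theta)=E_\theta\tau_L\ge1$ is nondecreasing. It is finite at $z$, because $c_L(\tau_L)<\infty$. Therefore

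$$\int(b-\theta)\,t\,h\,dR\ \ge\ t(z)\int(b-\theta)h\,dR\ >\ 0.$$

This says that $c_R(\tau_L)/R\{b\}<c_L(\tau_L)/L\{b\}$. Divide by $\Pr_b(\tau_L=\infty)$ and use Lemma 2.2. ∎

**3. Berry's conjecture for long horizons.** We prove the index theorem first and obtain the statement about the conjecture as a special case.

THEOREM 3.1. *Let $P_1,\dots,P_k$ satisfy Assumption 2.1 with the same $b$, and put $\chi_i=\chi(P_i)$. If $\chi_1<\chi_2$, then*

$$\liminf_{n\to\infty}\,(V_n-V_n^2)\ \ge\ d_{P_1}(\tau_{P_1})\Big(1-\frac{\chi_1}{\chi_2}\Big)\big(b-m(P_2)\big)\ >\ 0. \tag{8}$$

*Consequently, for all sufficiently large $n$, every optimal strategy starts with an arm of smallest index.*

COROLLARY 3.1. *Suppose that the hypotheses of Conjecture B hold and that $R$ has a separated top atom. Then $\Delta_n(R,L)\ge0$ for all $n\ge n_0(R,L)$. In particular, this conclusion holds whenever $\mu$ is finitely supported.*

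*Note 3.1.* Finitely supported priors satisfy the assumption of the theorem with $b$ equal to the largest point of their supports. The supports need not coincide.

PROOF OF THEOREM 3.1. Let the strategy $B_n$ attain $V_n^2$, and let it pull arm $i$ a total of $N_i^{(n)}$ times. Pass to a subsequence along which $V_n-V_n^2$ tends to its lower limit $\Lambda\le1$, and along which the decision of $B_n$ at each finite history is eventually constant. The limiting decisions form an infinite strategy. Its totals $N_i$ satisfy

$$N_2\ge1,\qquad \sum_iN_i=\infty,\qquad \liminf_n N_i^{(n)}\ge N_i .$$

Let $\xi_i$ be the variable $\xi$ of arm $i$, and put

$$H_i=\{\theta_j=b\text{ for some }j\ne i\},\qquad H=\{\theta_j=b\text{ for at least two }j\},\qquad \xi^*=\min\{\xi_j:\theta_j=b\}.$$

Independence and Lemma 2.1 give $\Pr(\xi^*>x,\ H)=O(x^{-2})$. Hence $E[\xi^*;H]<\infty$.

*A competing strategy.* Fix $K<\infty$. Let $T_i$ be the first $l\ge0$ with $\chi(P_i^l)>K$. By the equality case of Lemma 2.3,

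$$E[(b-\theta_i)T_i]\le K. \tag{9}$$

Let $I$ be the procedure that always pulls the arm whose largest index so far is smallest, taking the lowest label in a tie. It halts when all these running maxima exceed $K$. Its totals $M_i$ satisfy $M_i\le T_i$, with equality if it halts.

Define $A_n$ as follows. It follows $I$. If $I$ halts, it runs $B_n$ from the beginning, supplying the outcomes already seen and making a real pull only when $B_n$ asks for a new one. It ends after $n$ real pulls.

Thus $A_n$ pulls arm $i$ at most $M_i$ times if $I$ never halts, and at most $\max(T_i,N_i^{(n)})$ times otherwise. Both $A_n$ and $B_n$ make $n$ pulls. So

$$V_n-V_n^2\ \ge\ \sum_iE[(b-\theta_i)Y_i],\qquad Y_i=\begin{cases}N_i^{(n)}-M_i&\text{if $I$ never halts,}\\ \min(N_i^{(n)},T_i)-M_i&\text{if $I$ halts.}\end{cases}\tag{10}$$

We split the $i$th term according to whether $H_i$ occurs.

*The contribution of $H_i^c$.* We have $Y_i\ge-T_i\,1\{N_i^{(n)}<T_i\}$. By (9), $T_i$ is finite when $\theta_i<b$, and $(b-\theta_i)T_i$ is integrable. So this contribution has nonnegative lower limit, provided that for each fixed $r$ the events

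$$J_n=H_i^c\cap\{N_i^{(n)}=r<T_i\}$$

have probability tending to zero.

The event $J_n$ is determined by the other arms and the first $r$ outcomes of arm $i$. On it $P_i^r\{b\}>0$. There are finitely many outcome sequences of length $r$, so $\Pr(J_n)\le C_r\Pr(J_n,\ \theta_i=b)$.

On $J_n\cap\{\theta_i=b\}$, the regret $\sum_j(\max_l\theta_l-\theta_j)N_j^{(n)}$ is at least $(n-r)(b-\max_{j\ne i}\theta_j)$. The last factor is positive on $H_i^c$ and does not depend on $n$. The expected regret of $B_n$ is $o(n)$, because this is already achieved by sampling every arm $\lfloor\sqrt n\rfloor$ times and then keeping the best. Hence $\Pr(J_n)\to0$.

*The contribution of $H_i$.* If $\xi^*\le K$, then $I$ never halts. By (10) and Fatou's lemma,

$$\Lambda\ \ge\ \sum_iE[(b-\theta_i)N_i;\ H_i,\ \xi^*\le K]-\sum_iE[(b-\theta_i)M_i;\ H_i]. \tag{11}$$

Given the parameters and outcomes of the other arms, $M_i$ and $N_i$ are stopping times for arm $i$. The procedure $I$ leaves an arm only at a record time, and never pulls an arm of infinite index. By Lemma 2.3, the last sum in (11) equals

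$$\sum_iE[\xi_i;\ H,\ \theta_i=b,\ M_i=\infty].$$

If $\theta_i=b$ and $M_i=\infty$, then $\xi_i\le\xi_j$ for all $j$, and $I$ eventually pulls only arm $i$. The sum is therefore at most $E[\xi^*;H]$. Letting $K\to\infty$ in (11), we obtain

$$\Lambda\ \ge\ S-E[\xi^*;H],\qquad S=\sum_iE[(b-\theta_i)N_i;\ H_i]. \tag{12}$$

*A lower bound for $S$.* By (12), $S$ is finite. So on $H$, almost surely, every arm with $\theta_i<b$ has $N_i<\infty$, and some arm with $\theta_i=b$ has $N_i=\infty$.

By (6), applied conditionally on the other arms, the $i$th term of $S$ is at least $E[\xi^*;\ H,\ \theta_i=b,\ N_i=\infty]$. These bounds sum to at least $E[\xi^*;H]$.

The bound for $i=2$ can be improved. The event $F=\{\theta_1=b,\ \xi_1=\chi_1\}$ depends only on arm 1, lies in $H_2$, and has probability $d_{P_1}(\tau_{P_1})$. On it $\xi^*\le\chi_1$. Since $N_2\ge1$, we may use (5) with $x=\chi_1$ on $F$ in place of (6). This adds

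$$\Pr(F)\,(1-\chi_1/\chi_2)\,(b-m(P_2))$$

to the bound for $S$. Now (12) gives (8). ∎

PROOF OF COROLLARY 3.1. There are three cases.

- If $l_0\le r_0$, then $l_0'\ge r_0'$. In this case Berry [2] proved that $\Delta_n\ge0$ for every $n$.
- If $l_0>r_0$ and $l_0'\le r_0'$, then $L$ dominates $R$ in likelihood ratio. So $m(R)\ge m(L)$ forces $R=L$ and $\Delta_n=0$.
- If $l_0>r_0$ and $l_0'>r_0'$, then either $R=L$ or Theorem 2.1 gives $\chi(R)<\chi(L)$. Since $dL/dR$ is bounded, $L$ satisfies Assumption 2.1, and Theorem 3.1 applies.

If $\mu$ is finitely supported, either $R$ has a separated top atom or both priors are the point mass at 0. ∎

**4. Dependence on the horizon.** Theorem 3.1 says nothing about arms of equal index. The next result shows that no rule for breaking ties, independent of $n$, can complete it.

THEOREM 4.1. *Let $R$ put masses proportional to $167979,\ 8800,\ 176000$ on the points $0,\ 1/421,\ 400/421$. Let $L$ be the posterior of $R$ after one success and three failures. Then $\Delta_n(R,L)>0$ for $n=4,7,10,\dots$, and $\Delta_n(R,L)<0$ for every other $n$.*

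In this section priors are left unnormalized, and $\sigma$, $\varphi$ denote multiplication by $\theta$ and by $1-\theta$. Let $D_n(P,Q)$ be $\Delta_n(P,Q)$ multiplied by the total masses of $P$ and $Q$. Then $D_1(P,Q)=\iint(x-y)\,dP(x)\,dQ(y)$, and (2) becomes

$$D_n(P,Q)=D_{n-1}^+(\sigma P,Q)+D_{n-1}^+(\varphi P,Q)+D_{n-1}^-(P,\sigma Q)+D_{n-1}^-(P,\varphi Q). \tag{13}$$

Put $a=1/421$, $b=400/421$, and $\kappa=a(1-a)^2=b(1-b)^2<0.0024$. The *level* of a measure $Q$ on $\{a,b\}$ is $\log_{20}(Q\{b\}/Q\{a\})$. A success raises the level by 2 and a failure lowers it by 1. Up to normalization,

$$L=\delta_a+\delta_b,\qquad R=R_0+\varepsilon\delta_0,\qquad R_0=\delta_a+20\,\delta_b,\qquad \varepsilon=\frac{19}{b}\cdot\frac{21}{22}.$$

Thus $L$ has level 0 and $R_0$ has level 1.

Let $Q$ be a measure on $\{a,b\}$. Induction in (13) shows that adding mass at $0$ to $P$ cannot raise $D_n(P,Q)$, and that adding mass at $b$ cannot lower it. Since $D_n(Q,Q)=0$, the higher of two levels is always optimal. This is Feldman's rule [5].

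Let $\Gamma(w)=1+w\Gamma(w)^3$ be the ternary tree series. The coefficient of $w^j$ in $\Gamma^r$ is

$$A_j^{(r)}=\frac r{3j+r}\binom{3j+r}j.$$

It counts the first-passage paths from level $r$ to level $0$ that have $j$ successes. Put

$$u_j=\kappa^jA^{(2)}_{j-1}\quad(j\ge1),\qquad v_j=(1-a)(1-b)\,\kappa^jA_j^{(1)}\quad(j\ge0).$$

Then

$$\frac{u_{j+1}}{v_j}=\frac{20}{421}\cdot\frac{3j+1}{j+1}<\frac17,\qquad \frac1{21}<\frac{v_j}{u_j}=\frac{8820}{421^2}\cdot\frac{3(3j-1)}{2(2j+1)}<\frac18, \tag{14}$$

the first for $j\ge0$ and the second for $j\ge1$.

LEMMA 4.1. *For $l\ge0$ we have $D_{l+1}(R_0,L)=19(b-a)K_l$, where*

$$K_l=\frac{21}{22}+\sum_{3j+2>l}(3j+1-l)\,v_j-\sum_{3j>l}(3j-1-l)\,u_j. \tag{15}$$

PROOF. We interchange two blocks of pulls. Let $T$ be the number of pulls that first brings the right arm from level 1 to level 0. Let $T'\ge1$ be the number that first brings the left arm to a level at most 0.

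By Feldman's rule, performing the two blocks in either order is optimal after the first pull. Both orders lead to the same state, and we continue them identically. At horizon $l+1$, the order that starts on the right makes

$$\#\{(i,j):\ i+j=l,\ 0\le i<T,\ 0\le j<T'\}$$

more pulls of the right arm than the other order does.

For $\theta\in\{a,b\}$, with $\Gamma=\Gamma(\kappa z^3)$,

$$E_\theta z^T=(1-\theta)z\Gamma,\qquad E_\theta z^{T'}=(1-\theta)z+\sum_{j\ge1}u_jz^{3j}=(1-\theta)z+1-\frac1\Gamma. \tag{16}$$

Let $K_l$ be the expected excess when the two success probabilities are $a$ and $b$. In either order its generating function is $W(z)/(1-z)^2$, where

$$W(z)=\frac{(1-(1-a)z\Gamma)(1-(1-b)z\Gamma)}{\Gamma}=1-(2-a-b)z-\sum_{j\ge1}u_jz^{3j}+\sum_{j\ge0}v_jz^{3j+2}.$$

This series converges beyond $z=1$. Under $\theta=a$ the level has drift $3a-1<0$, so $T$ is finite. Hence $\Gamma(\kappa)=1/(1-a)$ and $W(1)=0$. Writing $W_i$ for the coefficients of $W$, we get

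$$K_l=-W'(1)+\sum_{i>l}(i-l-1)W_i .$$

Finally $-W'(1)=E_aT\cdot\Pr_b(T'=\infty)=(b-a)/(1-3a)=21/22$. The pairs $(b,a)$ and $(a,b)$ have weights 20 and 1, which gives the factor $19(b-a)$. ∎

LEMMA 4.2. *$\Delta_n(R,\varphi L)\ge0$ for every $n$.*

PROOF. The means of $R$ and $\varphi L$ are above $0.47$ and below $0.05$ respectively. This settles $n=1$.

By (14), $u_{j+1}<u_j/56$, so (15) gives $K_l>0.94$. By (3) and Lemma 4.1, for $n\ge2$,

$$\Delta_{n-1}(\sigma R,\varphi L)\ge\Delta_{n-1}(R_0,L)=19(b-a)K_{n-2}/42>0.4.$$

The induction hypothesis and (3) give $\Delta_{n-1}^-(R,\varphi^2L)=0$. Since $|\Delta|\le1$, (2) yields $\Delta_n(R,\varphi L)\ge0.47\cdot0.4-0.05>0$. ∎

PROOF OF THEOREM 4.1. Put $e_l=D_{l+1}(R,L)$. For $Q$ of level at least 0, subtract the recursion (13) for $(R_0,Q)$ from that for $(R,Q)$. The first terms cancel, because $\sigma R=\sigma R_0$. The second terms vanish, because $D_n(\varphi R,Q)\le D_n(\varphi R_0,Q)\le0$.

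Each successor $Q'$ of $Q$ contributes $D^-(R,Q')-D^-(R_0,Q')$, as follows.

- At a level at least 1, both advantages are nonpositive. The contribution is their difference, which we expand again.
- At level 0, $Q'$ is a multiple of $L$, and the contribution is $D^-(R,Q')$.
- At level $-1$, the contribution is zero by Lemma 4.2.

At horizon 1 the difference is $-\varepsilon\int\theta\,dQ'$. A first return to level 0 after $3j$ pulls multiplies $L$ by $\kappa^j$, and there are $A^{(2)}_{j-1}$ such paths. Therefore

$$e_l=f_l+\sum_{1\le j\le l/3}u_j\min(e_{l-3j},0), \tag{17}$$

where

$$f_l=19(b-a)K_l-\varepsilon\,\big\{a\Pr{}_a(T'>l)+b\Pr{}_b(T'>l)\big\}.$$

Divide all $e_l$ and $f_l$ by $19(b-a)$, keeping the same names, and put

$$\eta=\frac{\varepsilon(a+b)}{19(b-a)}=\frac{401\cdot421}{400\cdot418}\in(1,\,1.01).$$

Then $e_0=f_0=1-\eta<0$.

For $l\ge1$, (16) gives $\Pr_\theta(T'>l)=\theta-a+\sum_{3j>l}u_j$. The choice of $\varepsilon$ makes the constant terms cancel, and so

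$$f_l=\sum_{3j+2>l}(3j+1-l)\,v_j-\sum_{3j>l}(3j-1-l+\eta)\,u_j. \tag{18}$$

Let $l=3i+1$ or $3i+2$. Only the terms with $j=i+r$, $r\ge1$, are nonzero. The coefficient of $v_j$ is at most $3r$, and that of $-u_j$ exceeds $3r-2$. As $v_j<u_j/8$, we get $e_l\le f_l<0$.

Let $l=3i$ with $i\ge1$. By (14),

$$f_{3i}=\sum_{r\ge0}\big\{(3r+1)v_{i+r}-(3r+2+\eta)u_{i+r+1}\big\}>\frac{v_i}2>\frac{u_i}{42}>(\eta-1)u_i .$$

If $e_3,\dots,e_{3i-3}$ are positive, (17) gives $e_{3i}=f_{3i}-(\eta-1)u_i>0$. Induction on $i$ finishes the proof. ∎

*Note 4.1.* For fixed $n$, $\Delta_n$ is a continuous function of finitely many moments. So for every $N$ there is a prior with a smooth, strictly positive density on $[0,1]$ that shows the same pattern of signs for all $n\le N$.

**5. Dependence on information.** Write $\mathrm{Be}(x,t)$ for the beta distribution with parameters $xt$ and $(1-x)t$. Its mean is $x$, and $t$ is its amount of information.

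THEOREM 5.1. *For every $n\ge4$ there are priors $R=\mathrm{Be}(p,\varepsilon)$, $L=\mathrm{Be}(\lambda,t)$ and $L'=\mathrm{Be}(\lambda,t')$, with $\varepsilon<t<t'$, such that*

$$\Delta_n(R,L)>0,\qquad \Delta_n(L,L')>0,\qquad \Delta_n(L',R)>0 .$$

PROOF. We arrange that what is learned about the left arm is useful only if the right arm is pulled first.

Put $x=(n-3)/(n-2)$. Choose $\lambda$ in the nonempty interval

$$x+\frac{x(1-x)}{(1+x)(n-1)}<\lambda<x+\frac{x(1-x)}{n-1+x}. \tag{19}$$

The upper bound allows us to choose $t$ with

$$t>\frac{n-1}{1-\lambda},\qquad \frac{\lambda t}{t+1}<x. \tag{20}$$

Put $\gamma_h(p)=hp/(1+(h-1)p)$, and define $p_0$ by $\gamma_n(p_0)=\lambda$. Taking reciprocals, we see that the first inequality in (20) gives

$$\frac{\lambda t}{t+n-h}>\gamma_h(p),\qquad 1\le h\le n-1, \tag{21}$$

at $p=p_0$, and hence for all $p$ near $p_0$.

*Starting on the left earns exactly $n\lambda$.* Suppose that $h\le n-1$ pulls remain, that the right arm has mean $p'\le p$, and that the left arm has been pulled at most $n-h$ times and has mean $y$. We claim that the value is $hy$.

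By induction on $h$, pulling left earns $hy$, and pulling right earns at most $hp'+(1-p')(h-1)y$. The latter is at most $hy$, because $y\ge\gamma_h(p')$ by (21). The case $h=n-1$ gives the assertion.

*Starting on the right.* Let $U(p,\varepsilon)$ be the value of starting on the right when the left success probability is known to be $\lambda$. It is continuous, and as $\varepsilon\to0$ it tends to $np+(1-p)(n-1)\lambda$. This limit crosses $n\lambda$ upward at $p_0$. So for small $\varepsilon$ there is $p_\varepsilon\to p_0$ such that $U(p_\varepsilon,\varepsilon)=n\lambda$, and $U(p,\varepsilon)<n\lambda$ for $p$ just below $p_\varepsilon$.

Take a strategy attaining $U(p_\varepsilon,\varepsilon)$ that ignores the outcomes of the left arm. For small $\varepsilon$ it stays on the right until the first failure, since the posterior mean after a success tends to 1.

Consider the history of $n-3$ successes followed by one failure. Two pulls remain, and the mean $x_\varepsilon$ of the right arm tends to $x$. In the limit, pulling right earns

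$$x+x\max\Big(x+\frac{1-x}{n-1},\ \lambda\Big)+(1-x)\lambda<2\lambda,$$

by the lower bound in (19). So for small $\varepsilon$ the strategy makes both remaining pulls on the left.

Used against $L$, this strategy still earns $n\lambda$. Change it on the history just described, by returning to the right arm for the last pull if the left arm fails. By (20), $x_\varepsilon>\lambda t/(t+1)$ for small $\varepsilon$, so the change is a strict improvement. Thus $\Delta_n(R,L)>0$ at $p=p_\varepsilon$.

Fix $p$ slightly below $p_\varepsilon$, so that this inequality persists and $U(p,\varepsilon)<n\lambda$. Then $\Delta_n(\delta_\lambda,R)>0$.

Induction in (2) shows that $\Delta_h(P,\delta_\lambda)\ge m(P)-\lambda$ whenever $m(P)\ge\lambda$. One more use of (2) gives $\Delta_n(L,\delta_\lambda)\ge\lambda(m(\sigma L)-\lambda)>0$. Since $\mathrm{Be}(\lambda,t')\to\delta_\lambda$ as $t'\to\infty$, the last two inequalities of the theorem hold for large $t'$. ∎

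**6. Concluding remarks.** The three arms of Theorem 5.1 form a cycle. Hence for $n\ge4$ no index, even one depending on $n$, gives the optimal choice between every two beta arms. Under Assumption 2.1, by contrast, Theorem 3.1 shows that a cycle can persist at long horizons only among arms of equal index.

The arms of Theorem 4.1 must have equal indices, so the exact weights matter for infinitely many changes of sign. They do not matter for any fixed number of changes.

Neither example contradicts Conjecture B, since in both the mean of $R$ is below that of $L$. They rule out proofs that rest on general monotonicity in the horizon or in the amount of information.

Corollary 3.1 falls short of the conjecture in two ways. It needs a separated top atom, which excludes beta priors. It also leaves open finitely many horizons for each pair of priors, and the proof gives no bound on $n_0(R,L)$.
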